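# Rate-optimal confidence intervals after order-based grouping of Gaussian estimates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Automatic grouping pools parameters whose initial estimates are close. The same estimates then form the groups and measure their effects, so that with $d$ parameters a pooled estimate can be wrong by order $d^{1/2}$ standard errors.

This paper removes the bias by an explicit correction at the boundary of each group. Suppose that the initial estimates are jointly Gaussian, with known standard errors at most $\sigma$ and a correlation matrix whose eigenvalues are at most a known $\kappa$. At a fixed confidence level, the average parameter of a group of size $N$ receives an interval of length $O\{\sigma(\kappa/N)^{1/2}\log d\log\log d\}$. Coverage is simultaneous over all groups that are consecutive in the sorted estimates, and no true groups need exist. For confidence levels above one half and $\kappa\le d^{1/2}$, no procedure improves this worst-case order, including the iterated logarithm. The upper bound extends to $k$-means groups of vector parameters of fixed dimension and to grouped predictors in well-conditioned normal linear models, with an extra factor of the square root of the number of groups. It also yields an oracle inequality over all order-based groupings.

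**AMS 2000 subject classifications:** Primary 62J15; secondary 62J07, 62C20.

**Keywords and phrases:** Automatic grouping, Meixner–Pollaczek polynomials, post-selection inference, selection bias, smooth-thresholding.

## 1. Introduction

A model with many categories or interactions often contains parameters of nearly equal value, and treating them as one makes the model smaller and easier to read. Several methods find such groups from the data [5, 10, 16]. That of Ueki and Kawasaki [18] links two parameters whenever their initial estimates differ by at most a threshold. Its theory is an oracle property: for a fixed parameter vector, the true groups are eventually found and can be treated as known. Statements of this kind are not uniform in the parameter [13], and they say nothing when the parameters are close without being equal. At the end of their credit scoring analysis, Ueki and Kawasaki caution that the P-values of their grouped predictors cannot be trusted, since the groups were selected from the same data.

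Consider initial estimates $x_j$ of parameters $\theta_j$, $j=1,\dots,d$, and a group $G$ chosen after seeing them. Whether or not its members are equal, the group has a well-defined effect $|G|^{-1}\sum_{j\in G}\theta_j$. We ask how accurately this effect can be inferred, uniformly in $\theta$. If the accuracy is close to that for a group fixed in advance, grouping reduces the dimension even when no true groups can be recovered.

The available approaches do not settle the question. Simultaneous inference in the manner of Berk et al. [3] protects against every selection rule; see [2] for groups in networks. For groups of parameters it needs a multiplier of order $d^{1/2}$ even with independent estimates. The same is true in the worst case of any refinement, such as [20], that retains the usual centers (Section 2.3). Conditional inference is available for particular clustering algorithms [7, 9], but conditional intervals can have infinite expected length [12]. Splitting or randomizing the data [15] gives short intervals for groups other than those that the full data select.

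This paper uses a feature shared by many grouping methods: each group consists of the estimates lying in an interval. The selection bias is then determined by the density of the estimates at the two endpoints, and it can be estimated and subtracted. For Gaussian initial estimates with known, comparable variances and a bounded correlation spectrum, the multiplier falls from $d^{1/2}$ to
$$\log d\,\log\log d,$$
simultaneously for all such groups (Theorem 3.1). A matching lower bound holds at confidence levels above one half, even if the cut points are announced before the data are seen (Theorem 3.2). To our knowledge, neither bound was known.

The identity behind the correction is Stein's [17], or equivalently Tweedie's formula, which Efron [8] applied to selection bias. Zhang [19] studied the estimation of sums over selected units in mixture models. Density terms at a threshold appear in the risk estimates of Abadie and Kasy [1], and it is known that normal mixture densities can be estimated at a nearly parametric rate [11]. Our problem requires the error to be small relative to the size of each group, although a small group may lie beside a very large one. This requirement determines the kernel that we use and produces the iterated logarithm.

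Section 2 describes the method and Section 3 analyzes it. Section 4 treats grouped predictors in regression. The results concern rates; the constants are not optimized for numerical use. Proofs are given in the Appendix.

## 2. Methodology

### 2.1. Groups and their effects

We allow vector parameters $\theta_1,\dots,\theta_d\in R^q$, where $d\ge2$. Notation $|\cdot|$ is the Euclidean norm of a vector, the size of a finite set or the length of an interval. The standard normal density in any dimension is $\phi$.

**Assumption 2.1.** *The initial estimates are $x_j=\theta_j+B_jz_j$, where the $B_j$ are known invertible matrices of operator norm at most $\sigma$. The vector $(z_1,\dots,z_d)$ is centered Gaussian, each $z_j$ has covariance $I_q$, and the eigenvalues of the joint covariance are at most a known number $\kappa$.*

For $q=1$, $B_j$ is a standard error and $\kappa$ bounds the spectrum of the correlation matrix. The correlations need not otherwise be known. Nothing is assumed about $\theta$.

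For $1\le m\le d$, let $\mathcal A_m$ be the class of intersections of $m$ open or closed half-spaces of $R^q$, not necessarily distinct. For $A\in\mathcal A_m$ define
$$G(A)=\{j:x_j\in A\},\qquad N(A)=|G(A)|,\qquad \bar\theta(A)=\frac1{N(A)}\sum_{j\in G(A)}\theta_j,$$
and let $\bar x(A)$ be the corresponding average of the $x_j$. Only sets with $N(A)\ge1$ are considered. When $q=1$ and $A$ is an interval, we call $G(A)$ an *order group*. All order groups are obtained with $m=2$.

The restrictions in [18, Section 2.1] pool the connected components of $\{0,x_1,\dots,x_d\}$, two points being linked if their distance is at most $\lambda^{1/(1+\gamma)}$. These components are order groups for every choice of the tuning parameters $\lambda$ and $\gamma$. If the $x_j$ are distinct, so are the groups of any minimizer of $|x-t|^2+h(t)$ over $t\in R^d$ with a permutation-invariant penalty $h$. Indeed, exchanging two wrongly ordered coordinates of $t$ lowers the criterion. This covers equally weighted fusion penalties and exhaustive search with a penalty on the number of groups. For general $q$, the $M$ clusters produced by $k$-means come from $\mathcal A_{M-1}$.

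### 2.2. Implementation

For a confidence level $1-\alpha\in(0,1)$, put
$$\ell=\log(8qd/\alpha),\qquad u=(2\ell)^{1/2},\qquad \Omega=2u\log(4u^2).$$
Let $\rho$ be the probability density proportional to $e^{-\cosh t}$, and define
$$V(y)=\frac{\cos y-\cos2y}{\pi y^2},\qquad g(y)=\int\cos(ty)\rho(t)\,dt,\qquad K_1(y)=\Omega V(\Omega y)\,g(uy).$$
Here $V$ is the de la Vallée Poussin kernel. The factor $g$ gives it exponential tails while leaving its action on low frequencies almost unchanged. Set $K(y)=\prod_{i=1}^qK_1(y_i)$ for $y\in R^q$.

The proposed estimator is $\hat\theta(A)=\bar x(A)$ if $N(A)<\kappa m\ell$, and otherwise
$$\hat\theta(A)=\bar x(A)-\frac1{N(A)}\sum_{j=1}^dB_j\int 1_A(x_j-B_jy)\,\nabla K(y)\,dy. \tag{2.1}$$
For $q=1$, standard errors $B_j=\sigma_j>0$ and an interval with endpoints $a\le b$, the sum in (2.1) is
$$\sum_{j=1}^d\sigma_j\left\{K_1\!\left(\frac{x_j-a}{\sigma_j}\right)-K_1\!\left(\frac{x_j-b}{\sigma_j}\right)\right\}.$$
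Thus the correction is a difference of two weighted density estimates and takes $2d$ kernel evaluations. It does not depend on how the endpoints were found.

### 2.3. Illustrative example

Let $q=1$, $x\sim N(\theta,I_d)$ and $\theta=0$. The group $\{j:x_j>0\}$ has effect zero, while its plain average tends to $(2/\pi)^{1/2}$. The error is about $(d/\pi)^{1/2}$ nominal standard errors. Hence the center of the interval has to be changed.

Some restriction on the groups is also necessary. Suppose that, for every $\theta$, the effects of all subsets $G$ were estimated within $L|G|^{-1/2}$ with probability $1-\alpha$. On that event, any vector $\tilde\theta$ compatible with these estimates satisfies $\sum_j|\tilde\theta_j-\theta_j|\le4Ld^{1/2}$, as is seen by separating the positive and negative differences. Under the prior $N(0,I_d)$, the $\theta_j$ are conditionally independent normal variables of variance $1/2$ given $x$. The left side therefore exceeds a positive multiple of $d$ with probability tending to one, and $L$ must be at least of order $d^{1/2}$.

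The example suggests that the bias comes from cutting through a crowd of estimates. When the cuts fall in wide gaps, no correction is needed.

**Theorem 2.1.** *Let $q=1$ and $x\sim N(\theta,\Sigma)$ with $\Sigma_{jj}\le\sigma^2$, and put $t^2=2\log\{d(d+1)/\alpha\}$. With probability at least $1-\alpha$, every order group $G$ whose estimates are more than $2t\sigma$ away from all other estimates satisfies*
$$\Big|\sum_{j\in G}(x_j-\theta_j)\Big|\le t\,(1_G^T\Sigma1_G)^{1/2}.$$

This covers the groups of [18] whenever $\lambda^{1/(1+\gamma)}\ge2t\sigma$, even for data-dependent $\lambda$. So large a threshold separates only well-spaced parameters. The next section requires no gaps.

## 3. Analyzing the method

### 3.1. Simultaneous coverage

**Theorem 3.1.** *There is a constant $C_q$, depending only on $q$, with the following property. Under Assumption 2.1, for every $\theta$ and $1\le m\le d$, with probability at least $1-\alpha$,*
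$$|\hat\theta(A)-\bar\theta(A)|\le C_q\,\sigma\left\{\frac{\kappa m}{N(A)}\right\}^{1/2}\ell\log\ell \tag{3.1}$$
*for all $A\in\mathcal A_m$ with $N(A)\ge1$.*

The analyst may therefore try several algorithms and tuning parameters, or place the cut points by eye. Bounds for differences between group effects follow on the same event.

### 3.2. Optimality

For fixed $\alpha$, the multiplier of $\sigma N^{-1/2}$ for order groups is of order $\kappa^{1/2}\log d\log\log d$. It cannot be reduced by using other centers, random lengths or knowledge of the grouping rule.

**Theorem 3.2.** *Let $q=1$, $\sigma=1$ and $\alpha<1/2$, and let $\kappa\le d^{1/2}$ be a positive integer. There are a covariance matrix satisfying Assumption 2.1 and nonrandom disjoint intervals $I_1,\dots,I_n$ with the following property. Let $C_1,\dots,C_n$ be confidence intervals that, for every $\theta$, cover all $\bar\theta(I_b)$ with $N(I_b)\ge1$ simultaneously with probability at least $1-\alpha$. Then*
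$$\sup_\theta P_\theta\Big\{\max_bN(I_b)^{1/2}|C_b|\ge c\,\kappa^{1/2}\log d\log\log d\Big\}\ge1-2\alpha-o(1)$$
*as $d\to\infty$. Here $c>0$ is an absolute constant, and the $o(1)$ term is uniform in $\kappa$ and in the confidence intervals. For $\kappa=1$ the covariance is the identity.*

The difficult groups lie in a valley between two crowded levels at $\pm v$, with $v$ of order $(\log d)^{1/2}$. There the density of the estimates is proportional to about $\cosh(vx)$. A polynomial perturbation of degree $r$ can vary on the scale $1/(v\log r)$ at the bottom of the valley, while the steep sides conceal its growth elsewhere. Degrees of order $\log d$ are feasible, which gives the factor $\log\log d$. The same logarithm is known in polynomial approximation with exponential weights [14].

### 3.3. Choice of grouping

Let $q=1$ and $L=C_1\sigma(2\kappa)^{1/2}\ell\log\ell$. For a partition $\mathcal G$ into $|\mathcal G|$ order groups, let $\theta_{\mathcal G}$ be the vector obtained by averaging $\theta$ within groups. This is the fit of an oracle who knows $\theta$ and must use $\mathcal G$. Let $\hat\theta_{\mathcal G}$ assign to each group its estimate from Section 2.2. On the event of Theorem 3.1, orthogonality gives
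$$|\hat\theta_{\mathcal G}-\theta|^2\le|\theta_{\mathcal G}-\theta|^2+L^2|\mathcal G|$$
for every such partition. The estimation error is thus governed by the number of groups. With plain averages it can be of order $d$ for two groups, as Section 2.3 shows.

The partition can also be chosen nearly as well as by the oracle. Represent each order group by the smallest closed interval containing its estimates. Take any $\tilde\theta\in R^d$ whose average over each order group of size $N$ is within $LN^{-1/2}$ of the corresponding estimate, and put $\tilde\theta=x$ if there is none. For $\varepsilon\in(0,1]$, let $\check\theta$ be a minimizing $f$ in
$$|\tilde\theta-f|^2+24\varepsilon^{-1}L^2|\mathcal G|,$$
where $\mathcal G$ ranges over partitions into order groups and $f$ is constant on each group. The first step is a linear feasibility problem with $O(d^2)$ constraints. The second is solved by dynamic programming.

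**Theorem 3.3.** *Under Assumption 2.1 with $q=1$, for every $\theta$, with probability at least $1-\alpha$,*
$$|\check\theta-\theta|^2\le\min_{\mathcal G}\big\{(1+\varepsilon)|\theta_{\mathcal G}-\theta|^2+72\varepsilon^{-1}L^2|\mathcal G|\big\},$$
*where the minimum is over all partitions into order groups.*

The minimum includes every partition on the smooth-threshold path. It concerns the realized loss, not only its expectation.

### 3.4. Approximate normality

Initial estimates from general estimating equations are only approximately Gaussian. If the law of $x$ is within total variation distance $\delta$ of a law satisfying Assumption 2.1, the coverage is at least $1-\alpha-\delta$.

Larger departures are allowed because $\alpha$ enters (3.1) only through its logarithm. Suppose that the density of the true law relative to the Gaussian law has second moment at most $e^D$ under the latter. By the Cauchy–Schwarz inequality, running the method with $\alpha^2e^{-D}$ in place of $\alpha$ gives coverage $1-\alpha$. The rate is unchanged when $D=O(\log d)$. For example, if the true covariance is $1+\eta$ times the assumed one and $|\eta|\le1/2$, the second moment is at most $(1-\eta^2)^{-qd/2}\le e^{qd\eta^2}$. A common relative variance error of order $(\log d/d)^{1/2}$ is therefore harmless. We do not verify these conditions for particular nonlinear estimating equations.

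## 4. Application to grouped predictors

Consider the linear model $y\sim N(X\theta,\tau^2I_n)$ with $\tau$ known. Put $\Gamma=X^TX/n$ and $\sigma^2=\tau^2/n$, and let $x$ be the least squares estimate. Let the columns of $R$ be the indicators of $M$ disjoint order groups, of sizes $N_1,\dots,N_M$. Indices in none of the groups are dropped from the model. The grouped predictors are the columns of $XR$, and their coefficients in the sense of [3] are
$$\beta(R)=(R^T\Gamma R)^{-1}R^T\Gamma\theta.$$

Draw an independent $\zeta\sim N(0,\sigma^2I_d)$ and form the pairs $(x_j,(\Gamma x)_j+\zeta_j)$. The auxiliary noise keeps their covariance nonsingular, and enters neither the groups nor the target. Apply Section 2.2 to the pairs with $q=m=2$, each group being described by an interval in the first coordinate. Let $T_k$ be $N_k$ times the second coordinate of the estimate for group $k$, and set $\hat\beta(R)=(R^T\Gamma R)^{-1}T$.

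**Theorem 4.1.** *Suppose that the eigenvalues of $\Gamma$ lie in $[1/c_0,c_0]$. There is a constant $C$, depending only on $c_0$, such that for every $\theta$, with probability at least $1-\alpha$,*
$$|\hat\beta_k(R)-\beta_k(R)|\le C\sigma(M/N_k)^{1/2}\,\ell\log\ell$$
*simultaneously for all $M$, all such $R$ and $k=1,\dots,M$.*

The nominal standard error of the $k$th grouped coefficient is of order $\sigma N_k^{-1/2}$. With a bounded number of groups, valid intervals and tests thus need a multiplier of order at most $\log d\log\log d$. We do not claim that the dependence on $M$ here, or on $m$ in Theorem 3.1, is optimal.

## Appendix

### Proof of Theorem 2.1

Fix a nonempty set $G$ with $s^2=1_G^T\Sigma1_G>0$; if $s=0$, the inequality holds almost surely. Put $\xi=1_G^T(x-\theta)/s$ and $h=t\Sigma1_G/s$. The Cauchy–Schwarz inequality gives $|h_j|\le t\sigma$.

Let $E_G$ be the set of $x$ for which $\xi>t$ and $G$ is an order group with the stated separation. If $x+h\in E_G$, then at $x$ we have $\xi>0$, and $G$ is still an order group. A Gaussian change of variables gives
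$$P(x\in E_G)=E\{1_{E_G}(x+h)e^{-t\xi-t^2/2}\}\le e^{-t^2/2}P(G\text{ is an order group}).$$
There are never more than $d(d+1)/2$ order groups. Summing over $G$, and treating $\xi<-t$ in the same way, bounds the failure probability by $d(d+1)e^{-t^2/2}=\alpha$.

### Proof of Theorem 3.1

In this proof $C$ denotes constants depending only on $q$. Note that $u\ge2$, $\Omega\ge4u$ and $e^{u^2}\ge d^2$. We write $|y|_1$ and $|y|_\infty$ for the usual norms.

**Lemma A.1.** *We have*
$$J:=\int|\nabla K(y)|e^{u|y|_1}dy\le C\Omega,\qquad\sup|\nabla K|\le C\Omega^{q+1},\qquad\int|\nabla(K*\phi-\phi)|\le Ce^{-u^2}.$$

*Proof.* Since $|e^{-\cosh(t\pm i)}|=e^{-\cos(1)\cosh t}$, moving the contour in $g(y)=\int e^{ity}\rho(t)dt$ to $\operatorname{Im}t=\pm1$ gives $|g(y)|+|g'(y)|\le Ce^{-|y|}$. Both $V$ and $V'$ are bounded and integrable. Hence, for $k=0,1$,
$$\int|K_1^{(k)}(y)|e^{u|y|}dy\le C\Omega^k,\qquad\sup|K_1^{(k)}|\le C\Omega^{k+1}. \tag{A.1}$$
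This proves the first two claims.

The Fourier transform $\widehat V(w)=(2-|w|)_+-(1-|w|)_+$ takes values in $[0,1]$ and equals one on $[-1,1]$. Moreover,
$$\widehat K_1(w)=\int\widehat V\{(w+ut)/\Omega\}\rho(t)\,dt.$$
Thus $0\le\widehat K_1\le1$, and for $|w|\le\Omega/2$,
$$1-\widehat K_1(w)\le\int_{|t|>\log(4u^2)}\rho(t)\,dt\le Ce^{-2u^2}.$$
In dimension one, let $F_k=(K_1*\phi-\phi)^{(k)}$ for $k=0,1$. Fourier inversion gives
$$\sup|F_k|\le Ce^{-2u^2}+Ce^{-\Omega^2/8}\le Ce^{-2u^2},$$
while (A.1) gives $\int|F_k(y)|e^{|y|}dy\le C$. Splitting the integral at $|y|=2u^2$ yields $\int|F_k|\le Ce^{-u^2}$. The third claim follows by replacing the $q$ factors of the product one at a time. $\square$

For a Borel set $S\subset R^q$, put $\psi_S=\nabla K*1_S$ and $e_S(z)=z1_S(z)-\psi_S(z)$. Let $Q=[-2u,2u]^q$.

**Lemma A.2.** *If $S\subset Q$ and $z\sim N(0,I_q)$, then*
$$\sup|e_S|\le C\Omega,\qquad|Ee_S(z)|\le Ce^{-u^2},\qquad E|e_S(z)|^2\le C\Omega^2P(z\in S).$$

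*Proof.* The first claim follows from $|\psi_S|\le J$. Since $\nabla K$ is odd and $z\phi(z)=-\nabla\phi(z)$,
$$Ee_S(z)=\int_S\nabla(K*\phi-\phi),$$
which gives the second. By the Cauchy–Schwarz inequality,
$$|\psi_S(z)|^2\le J\int|\nabla K(y)|e^{-u|y|_1}1_S(z-y)\,dy.$$
For $t\in Q$ we have $\phi(t+y)\le\phi(t)e^{2u|y|_1}$. Integrating with $t=z-y$ gives $E|\psi_S(z)|^2\le J^2P(z\in S)$. Finally, $|z|^2\le4qu^2$ on $S$. $\square$

Dependence is handled by the Gaussian Hölder inequality of Chen, Dafnis and Paouris [6, Theorem 1]. For $z_1,\dots,z_d$ as in Assumption 2.1 and nonnegative measurable functions $F_j$, it states that
$$E\prod_jF_j(z_j)\le\prod_j\{EF_j(z_j)^\kappa\}^{1/\kappa}.$$

**Lemma A.3.** *Let $f_j$ be real measurable functions with $|f_j|\le b$ and $\sum_jEf_j(z_j)^2\le w$. For $s>0$, with probability at least $1-2e^{-s}$,*
$$\Big|\sum_j\{f_j(z_j)-Ef_j(z_j)\}\Big|\le2(\kappa ws)^{1/2}+2\kappa bs.$$

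*Proof.* Use the Gaussian Hölder inequality and $e^y\le1+y+y^2$ for $|y|\le1$. For $|t|\le1/(2\kappa b)$, the moment generating function of the centered sum is at most $e^{\kappa wt^2}$. Apply Markov's inequality with $|t|=\min[\{s/(\kappa w)\}^{1/2},1/(2\kappa b)]$. $\square$

We now reduce $\mathcal A_m$ to finitely many cases. Divide $Q$ into congruent closed cubes of side $\delta\in[e^{-2u^2}/2,e^{-2u^2}]$. Let $\mathcal P$ consist of the points $\theta_j+B_jv$, where $j\le d$ and $v$ is a vertex of a cube. Then $|\mathcal P|\le e^{C\ell}$. The *pattern* of $A=H_1\cap\dots\cap H_m$ is the list $(H_i\cap\mathcal P)_{i\le m}$. Half-spaces have Vapnik–Chervonenkis dimension $q+1$, so Sauer's lemma bounds the number of patterns by
$$(|\mathcal P|+1)^{(q+1)m}\le e^{Cm\ell}.$$

Put $A_j=B_j^{-1}(A-\theta_j)$. Let $S_j$ be the union of the cubes whose vertices all lie in $A_j$. Let $D_j$ be the union of the cubes having vertices both inside and outside $B_j^{-1}(H_i-\theta_j)$ for some $i$. Both sets are determined by the pattern. Since half-spaces and their complements are convex,
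$$S_j\subset A_j,\qquad A_j\setminus S_j\subset D_j\cup Q^c. \tag{A.2}$$
The set $D_j$ lies in $Q$ and within distance $\delta q^{1/2}$ of $m$ hyperplanes. Its volume is therefore at most $Cm\delta u^{q-1}$. Using $dm\le e^{u^2}$, we obtain
$$\Omega^{q+1}\sum_j\operatorname{vol}(D_j)\le C\Omega^{q+1}u^{q-1}e^{-u^2}\le C. \tag{A.3}$$
In particular, $\sum_jP(z_j\in D_j)\le C$.

For each pattern, apply Lemma A.3 to the $q$ coordinates of $B_je_{S_j}$, to $1_{S_j}$ and to $1_{D_j}$. Take $s=Cm\ell$, with $C$ large enough that all these bounds hold together with probability at least $1-\alpha/2$. Also
$$P(\max_j|z_j|_\infty>u)\le2qde^{-u^2/2}=\alpha/4.$$
We work on the event, of probability at least $1-\alpha$, on which all the bounds hold and $\max_j|z_j|_\infty\le u$.

Fix $A$, and write $N=N(A)$ and $\mu=\sum_jP(z_j\in S_j)$. The bound for $1_{S_j}$ and (A.2) give $\mu\le N+2(\kappa s\mu)^{1/2}+2\kappa s$, so that $\mu\le2N+8\kappa s$. By Lemma A.2,
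$$\Big|\sum_jB_je_{S_j}(z_j)\Big|\le C\sigma\Omega\{(\kappa sN)^{1/2}+\kappa s\}.$$
The bound for $1_{D_j}$ gives $\sum_j1_{D_j}(z_j)\le C\kappa s$. If $z_j-y\notin Q$, then $|y|_1>u$. Thus (A.2), (A.3) and Lemma A.1 give
$$\sum_j|e_{A_j\setminus S_j}(z_j)|\le q^{1/2}u\sum_j1_{D_j}(z_j)+\sup|\nabla K|\sum_j\operatorname{vol}(D_j)+dJe^{-u^2}\le C\Omega\kappa s.$$
Since $e_S$ is additive in $S$,
$$\Big|\sum_jB_je_{A_j}(z_j)\Big|\le C\sigma\Omega\{(\kappa m\ell N)^{1/2}+\kappa m\ell\}. \tag{A.4}$$

If $N\ge\kappa m\ell$, the left side of (A.4) equals $N|\hat\theta(A)-\bar\theta(A)|$. Then (3.1) follows from $\Omega\le C\ell^{1/2}\log\ell$. If $N<\kappa m\ell$, then
$$|\bar x(A)-\bar\theta(A)|\le\sigma q^{1/2}u\le C\sigma\ell(\kappa m/N)^{1/2},$$
which again gives (3.1).

### Proof of Theorem 3.2

Here $c$ and $C$ denote positive absolute constants. We first construct a polynomial that changes quickly near zero. Let $\omega(y)=1/\{2\cosh(\pi y/2)\}$.

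**Lemma A.4.** *For every sufficiently large integer $r$, with $W=(\log r)/4$, there is an odd real polynomial $p$ such that*
$$\int p^2\omega\le1,\qquad p(\pi/W)\ge W^{1/2}/3,\qquad|p(y)|\le2^{r+1}e^{|y|}\ \text{ for all complex }y.$$

*Proof.* Define the Meixner–Pollaczek polynomials $P_k$ by
$$\sum_{k\ge0}P_k(y)t^k=(1+t^2)^{-1/2}e^{y\arctan t},\qquad|t|<1. \tag{A.5}$$
The polynomial $P_k$ has the parity of $k$. We have $\int e^{ay}\omega(y)dy=1/\cos a$ for $|a|<\pi/2$. Hence the product of (A.5) at small $s$ and $t$ integrates against $\omega$ to $1/(1-st)$, and the $P_k$ are orthonormal.

Cauchy's estimate on $|t|=1/2$ gives
$$|P_k(y)|\le(4/3)^{1/2}2^ke^{|y|}\quad\text{for complex }y. \tag{A.6}$$
Since $|\operatorname{Re}\arctan t|<\pi/4$ in the unit disc, Cauchy's estimate on $|t|=k/(k+1)$ gives $|P_k(y)|\le Ck^{1/2}$ for $y\in[-1,1]$ and $k\ge1$.

Put $t=i\tanh w$ in (A.5), so that its right side is $e^{iwy}\cosh w$. Dividing by $\cosh w$, taking imaginary parts and integrating over $w\in[0,W]$, we find
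$$H(y):=\frac{1-\cos Wy}{y}=\sum_{k\text{ odd}}a_kP_k(y),\qquad|a_k|\le W\tanh^kW\le We^{-k/\sqrt r}.$$
The series converges pointwise and in $L^2(\omega)$. Let $H_r$ be its partial sum over $k\le r$. Then
$$\int H_r^2\omega\le\frac12\int H^2=\frac{\pi W}2.$$
Also $H(\pi/W)=2W/\pi$, and at this point
$$|H-H_r|\le CW\sum_{k>r}k^{1/2}e^{-k/\sqrt r}\to0.$$
Thus $p=H_r/(\pi W/2)^{1/2}$ has the first two properties. The third follows from (A.6) and the Cauchy–Schwarz inequality. $\square$

*Two mixing distributions.* Set
$$n=\lfloor(d/\kappa)^{1/2}\rfloor,\qquad v^2=\frac{\log n}{20},\qquad\epsilon=e^{-v^2/2},\qquad r=\lfloor v^2\rfloor,\qquad a^2=\frac{\epsilon v\log n}{2n}.$$
Then $\log n$ is of order $\log d$. Take $p$ and $W$ from Lemma A.4, and write $\phi_s$ for the $N(0,s)$ density. With $Z$ standard normal, define the odd real polynomials
$$F(x)=p(2vx/\pi),\qquad F^*(t)=EF(2t+i\sqrt2Z).$$
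Let $\pi_0$ put mass $(1-\epsilon)/2$ at each of $\pm v$ and have density $\epsilon\phi_2$ elsewhere. Let $\pi_1=\pi_0+aF^*\phi$.

Lemma A.4 gives $|F^*(t)|\le2^{r+2}e^{2v|t|+v^2}$. Since $\phi(t)/\phi_2(t)=\sqrt2e^{-t^2/4}$,
$$a|F^*|\phi\le6ae^{6v^2}\phi_2\le\epsilon\phi_2 \tag{A.7}$$
for large $n$. The last step uses $e^{6v^2}=n^{3/10}$ and $a/\epsilon=n^{-39/80+o(1)}$. As $F^*$ is odd, $\pi_1$ is a probability distribution.

Let $f_i=\pi_i*\phi$. If $Z'$ is an independent copy of $Z$, all positive integer moments of $Z+iZ'$ vanish. Hence
$$\{(F^*\phi)*\phi\}(x)=\phi_2(x)EF^*(x/2+Z/\sqrt2)=\phi_2(x)EF\{x+\sqrt2(Z+iZ')\}=\phi_2(x)F(x).$$
It follows that
$$f_0(x)=(1-\epsilon)\epsilon\cosh(vx)\phi(x)+\epsilon\phi_3(x),\qquad f_1=f_0+aF\phi_2. \tag{A.8}$$
The ratio $\phi_2^2/\phi$ equals the constant $(8\pi)^{-1/2}$, and $\int F(x)^2/\cosh(vx)\,dx\le\pi/v$. For large $n$, therefore,
$$\chi^2:=\int\frac{(f_1-f_0)^2}{f_0}\le\frac{a^2}{\epsilon v}=\frac{\log n}{2n}. \tag{A.9}$$

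*Two indistinguishable priors.* Take $n$ blocks of $n$ coordinates with independent standard normal errors. Repeat each coordinate $\kappa$ times, with the same mean and error. Give the remaining $d-\kappa n^2$ coordinates mean zero and independent standard normal errors. This covariance satisfies Assumption 2.1.

Under the first prior, the $n$ means of block $b$ are $bd$ plus independent draws from $\pi_0$. Under the second, one uniformly chosen block uses $\pi_1$ instead. Denote the resulting joint laws of $(\theta,x)$ by $\mathbb P_0$ and $\mathbb P_1$. By independence of the blocks and (A.9), the chi-square divergence between the two laws of $x$ is
$$\frac{(1+\chi^2)^n-1}{n}\le n^{-1/2}. \tag{A.10}$$

*Separation of the group effects.* Put $\eta=\pi^2/(2vW)$, $I_b=(bd-\eta,bd+\eta)$ and $\nu=n\epsilon\eta$. With probability tending to one under both laws, each $I_b$ contains estimates from block $b$ only. Let $N_b$ be the number of the $n$ original coordinates of block $b$ that fall in $I_b$, and let $U_b$ be the sum of their errors. On this event,
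$$N(I_b)=\kappa N_b,\qquad N_b\{\bar x(I_b)-\bar\theta(I_b)\}=U_b. \tag{A.11}$$

By (A.7) and (A.8), both $f_0$ and $f_1$ lie between $c\epsilon$ and $C\epsilon$ on $(-\eta,\eta)$. Thus $EN_b$ is of order $\nu=n^{39/40+o(1)}$. In a block using $\pi_i$,
$$EU_b=n\{f_i(-\eta)-f_i(\eta)\}.$$
This is zero for $i=0$. For $i=1$ it equals $-\Delta$, where
$$\Delta=2na\,p(\pi/W)\phi_2(\eta)\ge c(n\epsilon vW\log n)^{1/2}\ge c\,\nu^{1/2}\log n\log\log n. \tag{A.12}$$

With probability tending to one, all $n^2$ original errors are at most $(6\log n)^{1/2}$ in absolute value. Discarding errors above that level changes $EU_b$ by at most $n^{-2}$. Apply Bernstein's inequality for independent variables and a union bound over the blocks, conditionally on the chosen block under $\mathbb P_1$. With probability tending to one under both laws,
$$c\nu\le N_b\le C\nu,\qquad|U_b-EU_b|\le C\nu^{1/2}\log n\le\Delta/8\qquad\text{for all }b. \tag{A.13}$$
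The last inequality holds for large $n$ by (A.12).

*Conclusion.* Let $S$ be the event that $N(I_b)|C_b|\le\kappa\Delta/4$ for all $b$. Let $T$ be the event that, for some $b$, the interval $C_b$ is bounded and nonempty and its midpoint $c_b$ satisfies
$$N(I_b)|\bar x(I_b)-c_b|>\kappa\Delta/2.$$
Both events are determined by the data and the confidence intervals.

Suppose that all the intervals cover and that $S$, (A.11) and (A.13) hold. Then $T$ fails under $\mathbb P_0$ and occurs under $\mathbb P_1$. Consequently,
$$\mathbb P_0(S\cap T)\le\alpha+o(1),\qquad\mathbb P_1(S\cap T^c)\le\alpha+o(1).$$
By (A.10), $\mathbb P_0(S)\le2\alpha+o(1)$. When $S$ fails, (A.11)–(A.13) give, for some $b$,
$$N(I_b)^{1/2}|C_b|\ge\frac{\kappa^{1/2}\Delta}{4(C\nu)^{1/2}}\ge c\,\kappa^{1/2}\log d\log\log d.$$
Since $\mathbb P_0$ is an average over $\theta$, the theorem follows.

### Proof of Theorem 3.3

We use the standard comparison for penalized least squares [4]. On the event of Theorem 3.1, $\theta$ itself satisfies the constraints defining $\tilde\theta$. Thus
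$$\Big|\sum_{j\in G}(\tilde\theta_j-\theta_j)\Big|\le2L|G|^{1/2}$$
for every order group $G$. If $h$ is constant on each part of a partition into $k$ order groups, the Cauchy–Schwarz inequality gives $|h^T(\tilde\theta-\theta)|\le2Lk^{1/2}|h|$.

Fix $\mathcal G$ with $M$ groups, and let $M'$ be the number of groups in the minimizing partition. Put $a=|\check\theta-\theta|$, $b=|\theta_{\mathcal G}-\theta|$ and $\Lambda=24L^2/\varepsilon$. The common refinement of the two partitions has at most $M+M'$ order groups. By minimality,
$$\begin{aligned}a^2+\Lambda M'&\le b^2+\Lambda M+4L(M+M')^{1/2}(a+b)\\&\le b^2+\Lambda M+\Lambda(M+M')+8L^2(a^2+b^2)/\Lambda.\end{aligned}$$
Hence $(1-\varepsilon/3)a^2\le(1+\varepsilon/3)b^2+2\Lambda M$. Since $\varepsilon\le1$, this gives $a^2\le(1+\varepsilon)b^2+3\Lambda M$.

### Proof of Theorem 4.1

Here constants depend only on $c_0$. The vector $(x,\Gamma x+\zeta)$ is the image of $(x,\zeta)$ under a linear map whose norm and inverse norm are at most $1+c_0$. The eigenvalues of its covariance therefore lie in $[\sigma^2/C,C\sigma^2]$, as do those of each $2\times2$ marginal covariance. The pairs thus satisfy Assumption 2.1 with $\|B_j\|\le C^{1/2}\sigma$ and $\kappa\le C^2$.

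Their means are $(\theta_j,(\Gamma\theta)_j)$. By Theorem 3.1, with probability at least $1-\alpha$, the error $e=T-R^T\Gamma\theta$ satisfies
$$|e_k|\le C\sigma N_k^{1/2}\ell\log\ell$$
for all $R$ and $k$. Let $D=\operatorname{diag}(N_1,\dots,N_M)$. The columns of $RD^{-1/2}$ are orthonormal, so the eigenvalues of $D^{-1/2}R^T\Gamma RD^{-1/2}$ are at least $1/c_0$. Therefore
$$|D^{1/2}\{\hat\beta(R)-\beta(R)\}|\le c_0|D^{-1/2}e|\le C\sigma M^{1/2}\ell\log\ell.$$
The $k$th coordinate gives the assertion.

## References

[1] Abadie, A. and Kasy, M. (2019). Choosing among regularized estimators in empirical economics: the risk of machine learning. *Review of Economics and Statistics* **101** 743–762.

[2] Auerbach, E., Auerbach, J. and McKenzie, S. (2026). Post-selection inference for network structure. arXiv:2607.00312.

[3] Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics* **41** 802–837.

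[4] Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society* **3** 203–268.

[5] Bondell, H. D. and Reich, B. J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics* **65** 169–177.

[6] Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* **280** 643–689.

[7] Chen, Y. T. and Witten, D. M. (2023). Selective inference for $k$-means clustering. *Journal of Machine Learning Research* **24**(152) 1–41.

[8] Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association* **106** 1602–1614.

[9] Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *Journal of the American Statistical Association* **119** 332–342.

[10] Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association* **110** 175–194.

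[11] Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20** 1802–1818.

[12] Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* **116** 845–857.

[13] Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* **21** 21–59.

[14] Lubinsky, D. S. (2006). Jackson and Bernstein theorems for the weight $\exp(-|x|)$ on $\mathbb R$. *Israel Journal of Mathematics* **153** 193–219.

[15] Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* **110** 597–614.

[16] Shen, X. and Huang, H.-C. (2010). Grouping pursuit through a regularization solution surface. *Journal of the American Statistical Association* **105** 727–739.

[17] Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9** 1135–1151.

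[18] Ueki, M. and Kawasaki, Y. (2011). Automatic grouping using smooth-threshold estimating equations. *Electronic Journal of Statistics* **5** 309–328.

[19] Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Annals of Statistics* **33** 2022–2041.

[20] Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Annals of Statistics* **52** 1227–1253.
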